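# A SPECTRAL INFORMATION FLOOR FOR SOFTMAX HEADS, WITH MATCHING CONSTRUCTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A softmax head on $m\ge2$ classes, with arbitrary biases and rows of norm at most $1$, reads a finitely supported random context whose covariance has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The mutual information $I$ between class and context is known to be at most half the trace. We determine how much more the spectrum says. For every $m$ and every spectrum, the supremum of $I$ is within an absolute factor of $\min\{T,\log m\}$, where $T$ solves

$$T=\sum_{j<m}\log\Big(1+\frac{\lambda_j}{T+1+\log j}\Big).$$

In two regimes we also find the leading constant. The bound $I\le\sum_{j<m}\lambda_j/(1+\log j)$ always holds. It is asymptotically attained when $\sum_{j<m}\lambda_j/(1+\log j)^2\le1$ and $\lambda_1$ is negligible beside the bound. A water-filling bound $\Phi$ is attained to within $5\log\Phi$ when $\Phi$ is large, $m\ge e^\Phi$, and the covariance has rank at most $e^\Phi\Phi^{-7}$. For isotropic contexts in growing dimension, with $m$ unrestricted, this gives exact first-order asymptotics at every dispersion. It also follows that a linear floor with an absolute constant can be charged to order $m/\log m$ principal components, and that this order is necessary.

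## 1. INTRODUCTION

**The setting.** A *head* consists of rows $\delta_1,\dots,\delta_m\in\mathbb R^d$ and biases $b_1,\dots,b_m\in\mathbb R$. Given a context $h$, it draws a class $Y$ from the law $q(h)$ with $q_c(h)\propto\exp(\langle\delta_c,h\rangle+b_c)$. The context is random, with finite support. Put

$$\bar q=\mathbb E\,q(h),\qquad I=\mathbb E\,\mathrm{KL}(q(h)\|\bar q),\qquad \Sigma=\mathrm{Cov}(h),\qquad D=\operatorname{tr}\Sigma .$$

The radius of the head is $R=\max_c\|\delta_c\|$, and its diameter is $R_\Delta=\max_{c,c'}\|\delta_c-\delta_{c'}\|$.

The *spectrum* $\lambda$ lists the eigenvalues of $\Sigma$ in nonincreasing order, followed by zeros. We study

$$\mathcal I_m(\lambda)=\sup\{\,I:\ \text{at most } m\text{ classes},\ R\le1,\ \text{spectrum }\lambda\,\},\qquad \mathcal I_\infty=\sup_m\mathcal I_m .$$

Rescaling shows that the supremum at radius $R$ is $\mathcal I_m(R^2\lambda)$. This function is therefore the limit of all bounds on $I$ in terms of $m$, $R$ and the covariance.

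**The source, and the room it leaves.** The paper [1] proves the floor $I\le\frac18R_\Delta^2D$. It deduces $I\le\frac12R^2D$, which settles a conjecture of Abrahao [2], and shows that the constant is optimal to within $0.8\%$. Its component-level floor [1, Theorem 4.2] keeps only the dispersion in a subspace of dimension at most $m-1$. Question 9.3 there asks when that version is tight.

The witnesses in [1] are one-dimensional, so they do not test whether the trace is the right functional of $\Sigma$. Once the dispersion occupies many directions, the trace overestimates the attainable information by an unbounded factor, even at arbitrarily small dispersion.

**Results.** Write $a_j=1+\log j$. Define $T_m(\lambda)$ as the unique $T\ge0$ with

$$T=\sum_{j<m}\log\Big(1+\frac{\lambda_j}{T+a_j}\Big).\tag{1}$$

The main result is Theorem 5.5.

> *There is an absolute $c_0>0$ such that, for every $m\ge2$ and every spectrum,*
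> $$c_0\min\{T_m(\lambda),\log m\}\ \le\ \mathcal I_m(\lambda)\ \le\ \min\{9T_m(\lambda),\log m\}.$$

Two further quantities describe the leading constant:

$$N_m(\lambda)=\sum_{j<m}\frac{\lambda_j}{a_j},\qquad \Phi(\lambda)=\max_{w\ge0,\ \sum_j w_j\le1}\ \sum_j\phi\big(\sqrt{w_j\lambda_j}\big),\tag{2}$$

where

$$\phi(s)=\min_{0\le\rho<1}\Big[(1-\rho)s-\tfrac12\log(1-\rho^2)\Big].\tag{3}$$

Let $\Psi=\min\{\Phi(\lambda),\log m\}$. Both upper bounds in the table hold without hypotheses.

| upper bound on $\mathcal I_m$ | lower bound | hypothesis for the lower bound |
|---|---|---|
| $N_m$ (Theorem 4.1) | $(1-o(1))N_m$ (Theorem 5.2) | $\sum_{j<m}\lambda_j/a_j^2\le1$ and $\lambda_1/N_m\to0$ |
| $\Psi$ (Proposition 4.3) | $\Psi-5\log\Psi$ (Theorem 5.4) | $\Psi$ large and $\operatorname{rank}\Sigma\le e^\Psi\Psi^{-7}$ |

For $d$ equal eigenvalues of sum $D$, the two regimes meet at $D\approx\log^2d$. Corollary 6.4 gives, uniformly in $D>0$ as $d\to\infty$,

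$$\mathcal I_\infty=(1+o(1))\min\Big\{\frac D{\log d},\ d\,\phi\Big(\frac{\sqrt D}d\Big)\Big\}.\tag{4}$$

**The route.** The argument has four steps.

1. Any second-moment matrix $M$ of the rows has trace at most $1$, so its $j$-th eigenvalue is at most $1/j$. Moving the mean row by $y$ costs a divergence of order at least $y^\top(\mathrm{Id}-\log M)y$. This produces the weights $a_j$.
2. Conditioning on a Gaussian observation of the context, with noise shaped by the same matrix, produces the outer logarithm in (1).
3. Rare contexts of length about $a_j$ along the $j$-th axis realize $N_m$.
4. A random code near a thin ellipsoidal shell realizes $\Psi$. For every spectrum, one of these two constructions, or a binary head, comes within a constant factor of the optimum.

## 2. PRELIMINARIES

Logarithms are natural, $m\ge2$, and $R\le1$ unless $R$ is displayed. For positive semidefinite $d\times d$ matrices $A,B$ with nonincreasing eigenvalues $\alpha_j,\beta_j$, we use the inequalities of von Neumann and of Fiedler [6]:

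$$\operatorname{tr}AB\le\sum_j\alpha_j\beta_j,\qquad \det(A+B)\le\prod_j(\alpha_j+\beta_{d+1-j}).\tag{5}$$

Topsøe's identity ([12]; [1, Proposition 3.2]) gives

$$I=\min_Q\ \mathbb E\,\mathrm{KL}(q(h)\|Q),\tag{6}$$

where $Q$ ranges over positive probability vectors. Hence $I\le\log m$, and $I$ is concave in the context law.

With $\bar\delta(h)=\sum_cq_c(h)\delta_c$, the definition of the head gives

$$\mathrm{KL}(q(h)\|q(h'))+\mathrm{KL}(q(h')\|q(h))=\langle h-h',\bar\delta(h)-\bar\delta(h')\rangle.\tag{7}$$

Take $Q=q(h')$ in (6) and average over an independent copy $h'$ of $h$. By (7),

$$I\le\mathbb E\langle h-\mathbb Eh,\bar\delta(h)\rangle.\tag{8}$$

**Lemma 2.1** (unused variance). *Suppose a head on at most $m$ classes realizes $I$ with context covariance $\Sigma\preceq\operatorname{diag}\lambda$. Then $\mathcal I_m(\lambda)\ge I$. In particular, $\mathcal I_m$ is nondecreasing in the spectrum.*

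*Proof.* Give weight $1-\varepsilon$ to the context law. Give weight $\varepsilon$ to a finitely supported law with the same mean and covariance $\varepsilon^{-1}(\operatorname{diag}\lambda-(1-\varepsilon)\Sigma)$. The mixture has covariance $\operatorname{diag}\lambda$, and by concavity its information is at least $(1-\varepsilon)I$. Let $\varepsilon\to0$. □

**Lemma 2.2** (reduction). *In proving a bound on $I$ that is nondecreasing in the eigenvalues, one may assume that $\mathbb Eh=0$, that $d<m$, and that the rows span $\mathbb R^d$.*

*Proof.* Absorb $\mathbb Eh$ into the biases. As in [1, Theorem 4.2], let $P$ project orthogonally onto the span of the row differences. Projecting rows and contexts changes each logit by $\langle(\mathrm{Id}-P)\delta_c,h\rangle$, which does not depend on $c$. So $I$ is unchanged. The radius does not increase, and by Cauchy interlacing neither does any $\lambda_j$. If $P=0$, then $I=0$. □

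The function $\phi$ is concave and increasing, with $\phi(s)\le s$. The minimizer in (3) satisfies

$$s=\frac\rho{1-\rho^2},\qquad \phi'(s)=1-\rho,\qquad s\phi'(s)=\frac\rho{1+\rho}\le\frac12 .\tag{9}$$

Since $(1+2s)\phi'(s)=1-\rho+2\rho/(1+\rho)\ge1$, integration gives

$$\phi(s)\ge\tfrac12\log(1+2s)\ge s-s^2.\tag{10}$$

## 3. THE POINTWISE ESTIMATE

Assume that the rows span $\mathbb R^d$. For a positive probability vector $Q$, put

$$M=\sum_cQ_c\,\delta_c\delta_c^\top,\qquad L=-\log M .$$

The matrix $M$ is positive definite and has trace at most $1$. Consequently

$$\text{the $j$-th smallest eigenvalue of $L$ is at least }\log j.\tag{11}$$

**Lemma 3.1.** *Let $q$ be a positive probability vector. Put $y=\sum_c(q_c-Q_c)\delta_c$, $k=\mathrm{KL}(q\|Q)$ and $k^*=\mathrm{KL}(Q\|q)$. Then*

$$2k^*\ge\|y\|^2,\qquad k+2k^*\ge y^\top(\mathrm{Id}+L)y,\qquad 3k\ge y^\top(\mathrm{Id}+L)y .$$

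*Proof.* For $0\le u\le1$ let $q^u=(1-u)Q+uq$ and $X(u)=\sum_c(q_c-Q_c)^2/q^u_c$. Both $\mathrm{KL}(q^u\|Q)$ and $\mathrm{KL}(q^u\|q)$ have second derivative $X(u)$. Taylor's formula at their minima gives

$$k=\int_0^1(1-u)X(u)\,du,\qquad k^*=\int_0^1uX(u)\,du .$$

Put $M_u=(1-u)M+u\,\mathrm{Id}$. For every vector $v$, Cauchy–Schwarz gives

$$\langle v,y\rangle^2\le X(u)\sum_cq^u_c\langle v,\delta_c\rangle^2\le X(u)\,v^\top M_uv .$$

The choice $v=M_u^{-1}y$ yields $X(u)\ge y^\top M_u^{-1}y$.

Diagonalize $M$. For an eigenvalue $x\in(0,1]$ write $x_u=x+u(1-x)$. It remains to check that

$$\int_0^1\frac{2u}{x_u}\,du\ge1,\qquad 3\int_0^1\frac{1-u}{x_u}\,du\ \ge\ \int_0^1\frac{1+u}{x_u}\,du\ \ge\ 1+\log\frac1x .$$

The first inequality holds because $x_u\le1$. The second says $\int_0^1(1-2u)x_u^{-1}du\ge0$, which holds because $1/x_u$ is nonincreasing. The third follows from $1+u\ge x_u+(1-x)$. □

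**Proposition 3.2.** *Take $Q=q(0)$. For $1\le\theta\le2$ and every $h\in\mathbb R^d$,*

$$\theta\,\mathrm{KL}(q(h)\|Q)\le h^\top\big(\mathrm{Id}+(2-\theta)L\big)^{-1}h .$$

*Proof.* Apply Lemma 3.1 to $q=q(h)$. By (7), $k+k^*=\langle h,y\rangle$. Therefore

$$\theta k=2\langle h,y\rangle-(2-\theta)(k+2k^*)-2(\theta-1)k^*\le2\langle h,y\rangle-y^\top\big(\mathrm{Id}+(2-\theta)L\big)y .$$

Maximize the right side over $y$. □

## 4. THE FLOORS

**Theorem 4.1** (the logarithmic floor). *For every head, every finitely supported context law and every $\theta\in[1,2]$,*

$$I\le R^2\sum_{j<m}\frac{\lambda_j}{\theta+\theta(2-\theta)\log j}.$$

*In particular, $I\le R^2N_m(\lambda)$.*

*Proof.* Rescale to $R=1$ and apply Lemma 2.2. By (6) and Proposition 3.2,

$$\theta I\le\operatorname{tr}\big[\Sigma\,(\mathrm{Id}+(2-\theta)L)^{-1}\big].$$

Now use (5) and (11). □

The endpoint $\theta=2$ contains the bound $2I\le R^2D$ of [1, Theorem 4.1(iv)]. For every $\theta<2$, the weights tend to zero.

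**Theorem 4.2** (the spectral floor). *For every head and every finitely supported context law,*

$$I\le3\sum_{j<m}\log\Big(1+\frac{3R^2\lambda_j}{I+a_j}\Big).$$

*Consequently $I\le9\,T_m(R^2\lambda)$.*

*Proof.* Rescale and reduce as before, but now form $L$ from $Q=\bar q$. Put

$$y(h)=\bar\delta(h)-\mathbb E\,\bar\delta(h),\qquad B=\tfrac13\big((I+1)\,\mathrm{Id}+L\big).$$

Lemma 3.1 gives $\mathbb E\,y^\top(\mathrm{Id}+L)y\le3I$. Also $\mathbb E\|y\|^2\le1$. Hence $\mathbb E\,y^\top By\le\frac43I$.

Let $Z=h+G$, where $G\sim\mathcal N(0,B)$ is independent of $(h,Y)$. Let $\sigma_j$ be the eigenvalues of $B^{-1/2}\Sigma B^{-1/2}$, and put $\Gamma=\sum_j\log(1+\sigma_j)$. The chain rule, data processing and the Gaussian maximum-entropy bound give

$$I=I(Y;Z)+I(Y;h\mid Z),\qquad I(Y;Z)\le I(h;Z)\le\Gamma/2 .$$

Given $Z$, the head is unchanged and $h$ still has finite support, so (8) applies conditionally. With $\xi=h-\mathbb E[h\mid Z]$,

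$$I(Y;h\mid Z)\le\mathbb E\langle\xi,y(h)\rangle\le\tfrac12\mathbb E\,\xi^\top B^{-1}\xi+\tfrac12\mathbb E\,y^\top By .$$

The conditional mean does at least as well as the best linear estimator, so

$$\mathbb E\,\xi^\top B^{-1}\xi\le\sum_j\frac{\sigma_j}{1+\sigma_j}\le\Gamma .$$

Altogether $I\le\Gamma+\frac23I$, that is, $I\le3\Gamma$.

By (11), the $j$-th smallest eigenvalue of $B$ is at least $(I+a_j)/3$. Applying (5) to $e^\Gamma=\det(B+\Sigma)/\det B$ proves the first claim.

For the second, we may assume $I>T_m$. Replace $I$ by $T_m$ in the denominators, then use $\log(1+3x)\le3\log(1+x)$ and (1). □

The last bound is a form, for softmax heads, of the Gaussian self-coupling inequality of Zou, Chen, Özgür and Wang [13]. We include a direct proof for completeness. Our contribution concerning $\Phi$ is the matching construction in Theorem 5.4.

**Proposition 4.3.** $\mathcal I_m(\lambda)\le\min\{\Phi(\lambda),\log m\}$.

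*Proof.* Assume $\mathbb Eh=0$ and $\Sigma=\operatorname{diag}\lambda$. Let $w_j$ be the variance of the $j$-th coordinate of $\delta_Y$, so that $\sum_jw_j\le1$. For $\tau_j>0$ and $0<\rho_j<1$, define

$$V_j=\tfrac12\big(\tau_j(\delta_Y-\mathbb E\delta_Y)_j+h_j/\tau_j\big),\qquad S(v)=\sum_j\big[(1-\rho_j)v_j^2-\tfrac12\log(1-\rho_j^2)\big].$$

Let $\iota(c,h)=\log(q_c(h)/\bar q_c)$, and let $(Y',h',V')$ be an independent copy of $(Y,h,V)$. Abbreviate $\iota=\iota(Y,h)$ and $\iota'=\iota(Y',h')$. Since $xy\le(x+y)^2/4$,

$$\iota(Y,h')+\iota(Y',h)=\iota+\iota'-\langle\delta_Y-\delta_{Y'},h-h'\rangle\ge\iota+\iota'-\|V-V'\|^2 .$$

For the orthonormal Hermite polynomials $H_n$ and $s=\rho/(1-\rho^2)$, Mehler's formula reads

$$e^{-(v-v')^2/2}=\sqrt{1-\rho^2}\;e^{-(1-\rho)(v^2+v'^2)/2}\sum_{n\ge0}\rho^nH_n(v/\sqrt s)H_n(v'/\sqrt s).$$

Multiplying over coordinates and removing the constant term shows that $e^{-\|v-v'\|^2/2}-e^{-(S(v)+S(v'))/2}$ is a positive semidefinite kernel.

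We have $\mathbb Ee^{\iota(Y,h')}=\mathbb Ee^{\iota(Y',h)}=1$. The arithmetic–geometric mean inequality, positivity of the kernel and Jensen's inequality give in turn

$$1\ge\mathbb E\,e^{(\iota+\iota'-\|V-V'\|^2)/2}\ge\big(\mathbb E\,e^{(\iota-S(V))/2}\big)^2\ge e^{I-\mathbb ES(V)} .$$

Finally, $\mathbb EV_j^2\le\frac12(\tau_j^2w_j+\lambda_j/\tau_j^2)$. Taking infima over $\tau_j$ and $\rho_j$ gives $I\le\sum_j\phi(\sqrt{w_j\lambda_j})$. □

## 5. SHARPNESS, BY TWO CONSTRUCTIONS

The first construction gives each axis its own rare class.

**Definition 5.1** (the sparse witness). Suppose that

$$\sum_{j<m}\lambda_j/a_j^2\le1.\tag{12}$$

Fix $0<\varepsilon<1/6$ and an integer $J\ge2$. Class $0$ has zero row and zero bias. For $J<j\le\min\{d,m-1\}$, class $j$ has as its row the $j$-th basis vector $e_j$, and its bias is $b_j=-(1+\varepsilon)a_j$. For the same $j$, the context equals

$$h^j=(1+2\varepsilon)a_je_j\quad\text{with probability}\quad p_j=\frac{\lambda_j}{(1+2\varepsilon)^2a_j^2}.$$

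With the remaining probability it equals $0$.

**Theorem 5.2** (sharpness of the logarithmic floor). *For each $\varepsilon\in(0,1/6)$ there is $J=J(\varepsilon)$ such that every $m$ and $\lambda$ satisfying (12) obey*

$$\mathcal I_m(\lambda)\ge(1-6\varepsilon)N_m(\lambda)-J\lambda_1 .$$

*Under (12) we also have $\mathcal I_m(\lambda)\ge c_1N_m(\lambda)$, with an absolute $c_1>0$.*

*Proof.* The witness has at most $m$ classes, and its second-moment matrix is at most $\operatorname{diag}\lambda$. So Lemma 2.1 applies. Choose $J$ so large that $\sum_{j>J}e^{-(1+\varepsilon)a_j}\le1$ and, for all $j>J$,

$$2e^{-\varepsilon a_j}\le\varepsilon,\qquad(1-\varepsilon)\log(j/2)-\log2\ge(1-2\varepsilon)a_j .$$

At $h^j$, class $j$ has unnormalized weight $e^{\varepsilon a_j}$, and the other classes have total weight at most $2$. Thus $q_j(h^j)\ge1-\varepsilon$. At every other context, class $j$ has probability at most $e^{b_j}\le1/j$.

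The sequence $\lambda_j/a_j^2$ is nonincreasing, so (12) gives $p_j\le1/j$. Hence $\bar q_j\le2/j$. Data processing for the event $\{Y=j\}$ now gives

$$\mathrm{KL}(q(h^j)\|\bar q)\ge q_j(h^j)\log(1/\bar q_j)-\log2\ge(1-2\varepsilon)a_j .$$

Summing with weights $p_j$,

$$I\ge\frac{1-2\varepsilon}{(1+2\varepsilon)^2}\sum_{J<j<m}\frac{\lambda_j}{a_j}\ge(1-6\varepsilon)N_m-J\lambda_1 .$$

For the second claim, note that $\lambda_1\le1$. Take the two rows $\pm e_1$ with zero biases. Let the context be $\pm e_1$ with probability $\lambda_1/2$ each, and $0$ otherwise. Then $I=\lambda_1(\tanh1-\log\cosh1)\ge\lambda_1/4$. Combining this with the first claim at $\varepsilon=1/12$ gives $N_m\le(2+8J)\,\mathcal I_m$. □

The second construction is a random code. For Gaussian codewords, the quadratic form that controls both the radius and the decoding error can fluctuate on the scale $\sqrt\Psi$. The next lemma reduces that scale to $1$ without raising the variance in any direction.

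**Lemma 5.3** (a thin shell). *Let $0<\alpha_j\le\frac12$, $\ell=\sum_{j\le d}\alpha_j$ and $U(z)=\sum_j\alpha_jz_j^2$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. There are a probability measure $\nu$ and a number $u\in[\ell-1,\ell]$ such that*

$$\frac{d\nu}{d\gamma}\le\sqrt{2(\ell+1)},\qquad\mathbb E_\nu zz^\top\preceq\mathrm{Id},\qquad\nu(|U-u|>x)\le2e^{-x^2/2}\quad(x>0).$$

*Proof.* The function $G(v)=\mathbb E_\gamma e^{-(U-v)^2/2}$ is continuous, positive and vanishes at infinity. Let $u$ be a point where it is largest, and put

$$d\nu=G(u)^{-1}e^{-(U-u)^2/2}\,d\gamma .$$

*Density.* The function $G/\sqrt{2\pi}$ is the density of $U$ plus an independent standard normal. That sum has variance $2\sum_j\alpha_j^2+1\le\ell+1$. A density bounded by $H$ has variance at least $1/(12H^2)$. Hence $G(u)^2\ge\pi/(6(\ell+1))\ge1/(2(\ell+1))$.

*Tails.* Completing the square gives, for real $x$,

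$$\mathbb E_\nu e^{x(U-u)}=e^{x^2/2}\,G(u+x)/G(u)\le e^{x^2/2}.$$

This proves the tail bound. Expanding at $x=0$ also gives $\mathbb E_\nu U=u$ and $\mathbb E_\nu(U-u)^2\le1$.

*Second moments.* By symmetry under sign changes, $\mathbb E_\nu zz^\top$ is diagonal. Weighting $\gamma$ by $z_j^2$ changes the law of $z_j^2$ from $\chi_1^2$ to $\chi_3^2$. So, with $W\sim\chi_2^2$,

$$\mathbb E_\nu z_j^2=\mathbb E\,G(u-\alpha_jW)/G(u)\le1 .$$

*Location.* Gaussian integration by parts gives $1-\mathbb E_\nu z_j^2=2\,\mathbb E_\nu[\alpha_jz_j^2(U-u)]$. These nonnegative numbers sum to $2\,\mathbb E_\nu[U(U-u)]=2\,\mathbb E_\nu(U-u)^2\le2$. Therefore $\ell-u=\sum_j\alpha_j(1-\mathbb E_\nu z_j^2)$ lies in $[0,1]$. □

**Theorem 5.4** (sharpness of water-filling). *There is an absolute $C_0$ with the following property. Put $\Psi=\min\{\Phi(\lambda),\log m\}$. If $\Psi\ge C_0$ and at most $e^\Psi\Psi^{-7}$ eigenvalues are nonzero, then*

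$$\Psi-5\log\Psi\le\mathcal I_m(\lambda)\le\Psi .$$

*Proof.* The upper bound is Proposition 4.3. For the lower bound, Lemma 2.1 lets us discard the zero eigenvalues and scale $\lambda$ down until $\Phi(\lambda)=\Psi$. Thus $d\le e^\Psi\Psi^{-7}$. All estimates below are for $\Psi$ above an absolute constant.

*Step 1: parameters.* Put $K=\log\Psi$ and $F=\Psi-K$. By continuity there is $\beta>1$ with $\Phi(\lambda/\beta^2)=F$. Let $w$ be a maximizer in (2) for $\lambda/\beta^2$. Put $s_j=\sqrt{w_j\lambda_j}/\beta$, and let $\rho_j$ correspond to $s_j$ through (9).

Each summand in (2) is strictly increasing in $w_j$ and has infinite slope at $0$. So every $w_j$ is positive and $\sum_jw_j=1$. The Lagrange condition reads

$$\alpha_j:=(1-\rho_j)s_j=\ell w_j,\qquad\ell=\sum_j\alpha_j .$$

By (3) and (9),

$$\alpha_j\le\tfrac12,\qquad F=\ell-\tfrac12\sum_j\log(1-\rho_j^2)\ge\ell .\tag{13}$$

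Let $w'$ be a maximizer in (2) for $\lambda$ itself. Insert the same $\rho_j$ in (3), and use $(1-\rho_j)\sqrt{\lambda_j}=\beta\ell\sqrt{w_j}$. This gives

$$\Psi\le\beta\ell\sum_j\sqrt{w_jw_j'}+F-\ell\le F+(\beta-1)\ell .$$

Therefore

$$\beta\ell\ge\ell+K,\qquad\beta\ge1+1/\Psi.\tag{14}$$

*Step 2: the code.* Take $\nu$ and $u$ from Lemma 5.3. The density of $\nu$ is at most $\kappa=2\sqrt\Psi$. Draw $n=\lfloor e^\Psi\Psi^{-4}\rfloor$ independent points $z^1,\dots,z^n$ from $\nu$. Define contexts, rows and biases by

$$h^i=\big(\sqrt{\lambda_j/\beta}\;z^i_j\big)_j,\qquad\delta_i=\big(\sqrt{w_j/\beta}\;z^i_j\big)_j,\qquad b_i=-\tfrac12\sum_j\rho_js_j(z^i_j)^2 .$$

Give each context weight $1/n$. Call $i$ *good* if $|U(z^i)-u|\le K$, and keep only the good indices as classes. There are at most $n\le m$ of them. By (14), every retained row satisfies $\|\delta_i\|^2=U(z^i)/(\beta\ell)\le1$.

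*Step 3: the head recovers the index.* The logit of class $i'$ at $h^i$ is $g(z^i,z^{i'})$, where

$$g(z,z')=\sum_js_j\big(z_jz_j'-\tfrac12\rho_jz_j'^2\big).$$

We have $1+\rho_js_j=(1-\rho_j^2)^{-1}$ and $s_j/(1+\rho_js_j)=\rho_j$. A Gaussian integral and (13) therefore give

$$\int e^{g(z,z')-g(z,z)}\,d\gamma(z')=\prod_j\sqrt{1-\rho_j^2}\;e^{-\alpha_jz_j^2}=e^{\ell-F-U(z)} .$$

At a good point $U(z)\ge\ell-1-K$, so this is at most $e^{1+2K-\Psi}$.

Let $P_{\rm err}=\frac1n\sum_i\Pr(Y\ne i\mid h^i)$, where each bad index contributes the term $1$. For a good index the term is at most $\sum_{i'\ne i}e^{g(z^i,z^{i'})-g(z^i,z^i)}$. Averaging over the code,

$$\mathbb EP_{\rm err}\le2e^{-K^2/2}+n\kappa\,e^{1+2K-\Psi}\le2e^{-K^2/2}+2e\Psi^{-3/2}\le2/\Psi .$$

Thus $P_{\rm err}\le4/\Psi$ with probability at least $1/2$.

*Step 4: the covariance.* Put $\widehat S=\frac1n\sum_iz^i(z^i)^\top$ and $\eta=1/(10\Psi)$. For a unit vector $v$ let $W=\langle v,z\rangle^2$. Then $\mathbb E_\nu W\le1$ and $\mathbb E_\gamma W^2e^{W/4}=12\sqrt2<18$. So, for $0\le x\le\frac14$,

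$$\mathbb E_\nu e^{xW}\le1+x+\tfrac12x^2\kappa\,\mathbb E_\gamma W^2e^{W/4}\le e^{x+9\kappa x^2}.$$

The Chernoff bound at $x=\eta/(18\kappa)$ gives

$$\Pr\big(v^\top\widehat Sv>1+\eta\big)\le e^{-n\eta^2/(36\kappa)} .$$

Take an $\eta$-net of the unit sphere with at most $(3/\eta)^d$ points. Since $n\ge d\Psi^3/2$, the probability that this event occurs at some point of the net is at most

$$\exp\Big(d\log(30\Psi)-\frac n{7200\,\Psi^{5/2}}\Big)<\frac12 .$$

When it occurs at none, $\|\widehat S\|\le(1+\eta)(1-\eta)^{-2}\le1+1/\Psi\le\beta$. The contexts then have second-moment matrix, and hence covariance, at most $\operatorname{diag}\lambda$.

Some code therefore satisfies the conclusions of both Steps 3 and 4. For that code, Fano's inequality gives

$$I\ge(1-4/\Psi)\log n-\log2\ge\Psi-5\log\Psi .$$

Lemma 2.1 completes the proof. □

**Theorem 5.5** (every spectrum). *There is an absolute $c_0>0$ such that, for all $m\ge2$ and all spectra $\lambda$,*

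$$c_0\min\{T_m(\lambda),\log m\}\le\mathcal I_m(\lambda)\le\min\{9T_m(\lambda),\log m\}.$$

*Proof.* The upper bound follows from Theorem 4.2. For the lower bound, put $t=\min\{T_m,\log m\}$ and assume $t>0$. We lower eigenvalues freely, as Lemma 2.1 permits, and begin by setting $\lambda_j=0$ for $j\ge m$. Since $t\le T_m$, equation (1) gives

$$t\le\sum_j\log\Big(1+\frac{\lambda_j}{t+a_j}\Big).\tag{15}$$

Let $t_0$ be a large absolute constant, and put $J=\lfloor e^{t/16}\rfloor$.

*Case 1: $t\le t_0$.* By (15), $N_m\ge t$. Scale $\lambda$ down until $N_m=\min\{t,1\}$. Then (12) holds, and Theorem 5.2 gives $\mathcal I_m\ge c_1t/t_0$.

*Case 2: $t>t_0$ and $\sum_{j\le J}\log(1+\lambda_j/t)\ge t/2$.* Delete the eigenvalues beyond $J$, and scale down until this sum equals $t/2$. Put $v_j=\lambda_j/t$ and $w_j=(2/t)\log(1+v_j)$, so that $\sum_jw_j=1$. The numbers $s_j=\sqrt{w_j\lambda_j}$ satisfy

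$$s_j^2=2v_j\log(1+v_j)\ge\min\{v_j,v_j^2\}.$$

Hence $(1+2s_j)^2\ge1+v_j$, and (10) gives $\Phi\ge\frac14\sum_j\log(1+v_j)=t/8$.

Scale down again until $\Phi=t/8$. Now $\Phi\le\log m$, and the rank is at most $e^{\Phi/2}$. For large $t_0$, Theorem 5.4 applies and gives $\mathcal I_m\ge t/16$.

*Case 3: neither of the above.* Then (15) forces $\sum_{j>J}\lambda_j/a_j\ge t/2$. Replace $\lambda_1,\dots,\lambda_J$ by $\lambda_J$, which preserves $N_m\ge t/2$. Splitting the sum at $\sqrt J$ shows that, for an absolute $C_1\ge1$,

$$\sum_{j\le J}a_j^{-2}\le\sqrt J+\frac{4J}{a_J^2}\le\frac{C_1J}{a_J^2}\le\frac{C_1}{a_J}\sum_{j\le J}a_j^{-1}.$$

For $j>J$ we have $a_j\ge a_J\ge t/16$. It follows that $\sum_j\lambda_j/a_j^2\le16C_1N_m/t$. Scale down until $N_m=t/(16C_1)$. Then (12) holds, and Theorem 5.2 gives $\mathcal I_m\ge c_1t/(16C_1)$. □

## 6. WHAT FOLLOWS FOR THE SOURCE'S FLOORS

**The best replacement for the trace.**

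**Corollary 6.1.** *Let $f$ be a function of the spectrum, positively homogeneous of degree one. Suppose $I\le R^2f(\lambda)$ for all heads on at most $m$ classes and all finitely supported context laws. Then $f\ge c_1N_m$.*

*Proof.* Scale $\lambda$ until (12) holds, and apply Theorem 5.2. □

Since $N_m$ itself is admissible by Theorem 4.1, it is the smallest such function up to an absolute factor.

**How many components carry the floor.**

**Corollary 6.2.** *Let $1\le k<m$. The least $A$ for which $I\le AR^2(\lambda_1+\dots+\lambda_k)$ holds for all configurations with at most $m$ classes is within absolute factors of $1+m/(k\log m)$.*

*Proof.* We have

$$N_m\le\sum_{j\le k}\lambda_j+\lambda_k\sum_{j<m}a_j^{-1},\qquad \sum_{j<m}a_j^{-1}\asymp\frac m{\log m}.$$

Theorem 4.1 then gives the upper estimate. For the lower one, apply Corollary 6.1 to a spectrum of rank one and to $m-1$ equal eigenvalues. □

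So the dimension $m-1$ in [1, Theorem 4.2] can be lowered to order $m/\log m$, at the cost of a constant, by using principal components of the contexts. No $k$-dimensional subspace holds more dispersion than $\lambda_1+\dots+\lambda_k$, so no other choice of subspace achieves a smaller order.

**Dispersion spread over many directions.**

**Corollary 6.3.** *Let $r=D/\lambda_1$ be the effective rank. As $r\to\infty$, uniformly over heads and context laws,*

$$R^2D\ge(1-o(1))\,I\log r,\qquad R_\Delta^2D\ge(2-o(1))\,I\log r .$$

*With the number of classes unrestricted, both constants are optimal.*

*Proof.* For $k=\lfloor r/\log^2r\rfloor$ we have $N_m\le k\lambda_1+D/a_{k+1}=(1+o(1))D/\log r$. This proves the first bound. By Jung's theorem, a common translation of the rows achieves $R\le R_\Delta/\sqrt2$. It leaves $I$ unchanged, which proves the second.

For optimality, take $r$ small equal eigenvalues and $m=r+1$ in Theorem 5.2. Then $N_m\sim D/\log r$ and $\lambda_1/N_m\to0$. The sparse witness has $R=1$ and $R_\Delta=\sqrt2$, and Lemma 2.1 does not alter the head. □

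This gives a necessary condition for [1, Question 9.3]. If a configuration is within a fixed factor of equality in the component-level floor, then its contexts, projected onto the span of the row differences, have bounded effective rank.

**Isotropic contexts at every scale.**

**Corollary 6.4.** *For $d$ equal eigenvalues of sum $D$, formula (4) holds uniformly in $D>0$ as $d\to\infty$.*

*Proof.* For $m>d$ we have

$$N_m\sim\frac D{\log d},\qquad\sum_j\frac{\lambda_j}{a_j^2}\sim\frac D{\log^2d},\qquad\frac{\lambda_1}{N_m}\to0 .$$

Concavity gives $\Phi=d\,\phi(\sqrt D/d)$. The upper bound now follows from Theorem 4.1 and Proposition 4.3.

For the lower bound, fix a small $\varepsilon>0$ and let $d$ be large. If $\sqrt D\le(1-\varepsilon)\log d$, Theorem 5.2 applies. If $\sqrt D\ge(1+2\varepsilon)\log d$, then (10) and monotonicity give $\Phi\ge(1+\varepsilon)\log d$, so Theorem 5.4 applies.

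In the remaining window, Lemma 2.1 and the first case give $\mathcal I_\infty\ge(1-o(1))(1-\varepsilon)^2\log d$. There $\Phi\le\sqrt D\le(1+2\varepsilon)\log d$. Let $\varepsilon\to0$. □

## 7. RELATION TO PRIOR WORK

The closest results are the floors of [1] and [2]. From [1] we take the use of Topsøe's identity and the projection onto the row differences. We know of no earlier determination of $\mathcal I_m(\lambda)$, even up to constants.

The tools behind the upper bounds have precedents. A logarithmic gain for rare events appears, in scalar form, in the refinements of Hoeffding's inequality by Kearns and Saul [7] and of Pinsker's inequality by Ordentlich and Weinberger [10]. Lemma 3.1 is a matrix relative of these. Its method, integrating a Cramér–Rao-type bound along a mixture path, is used by Nishiyama [9]. Inequality (8) is the symmetrized-divergence bound on mutual information; see [3]. Paying a log-determinant to obtain small conditional covariance is Eldan's idea [5], and we use it in the Gaussian-channel form of El Alaoui and Montanari [4].

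Zou, Chen, Özgür and Wang [13] show that, at given covariance, the Gaussian needs the most information to reach a prescribed correlation with a copy of itself. The function $\phi$ is the corresponding Gaussian entropic transport cost, and the principle behind Proposition 4.3 is theirs.

Theorem 5.4 follows Shannon's random-coding method. For isotropic random patterns with $\log m$ proportional to $d$, Lucibello and Mézard [8] compute first-order thresholds for softmax retrieval by a random-energy-model argument. The construction here meets a prescribed covariance and a hard bound on the rows, with an error logarithmic in the information.

Quemy [11] measures how many shared directions are needed to reproduce a language model's predictions. Corollary 6.2 concerns a different count, the number of directions whose variance bounds the information.

## 8. VERIFICATION

Unlike those of [1], the proofs above have not been machine-checked. None relies on a computer calculation. The upper bounds have explicit constants. The constants $c_0$, $c_1$, $C_0$ and $J(\varepsilon)$ in the lower bounds were not optimized, and we make no claim that they are numerically useful at the sizes of present language models.

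## 9. THE FRONTIER

**Question 9.1.** Is $I\le R_\Delta^2\sum_{j<m}\lambda_j/(8+2\log j)$?

This would combine the constant $8$ of [1] with the constant $2$ of Corollary 6.3. In the radius normalization, Theorem 4.1 reaches the two corresponding constants only at opposite ends of its range of $\theta$.

**Question 9.2.** What is the leading constant of $\mathcal I_\infty(\lambda)$ when both constructions contribute?

Theorem 5.5 gives the order for all spectra. The leading constant remains undetermined when a block of large eigenvalues and an exponentially long tail carry comparable amounts of information.
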